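# An elementary proof of the multi-resolution guarantee for *KnockoffZoom*

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that *KnockoffZoom* generates exact group-knockoffs for hidden Markov models, at the stated cost, and controls the false discovery rate at every resolution. The existing proof for discoveries coordinated across resolutions imports a constant, 1.93, that was established by computer. We derive the same constant by hand, by viewing the run lengths of a fair coin as integer parts of exponential variables. Exchangeability of the knockoffs follows from one product formula, and all the running times follow from one sampling routine. The assumptions, the distribution of the knockoffs and the filters are unchanged.

## I. INTRODUCTION

Sesia, Katsevich, Bates, Candès and Sabatti introduced *KnockoffZoom* to locate the genetic variants that influence a trait.[1] Their method divides the genome into blocks, generates knockoff genotypes from a hidden Markov model (HMM), and selects blocks with a knockoff filter.[2–4] Its main theoretical result is that the knockoffs are exact and inexpensive, and that the false discovery rate (FDR) is controlled at each resolution. This result is spread over nine propositions, and it depends on earlier work in two places that matter for its complexity.

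The first is the coordination of discoveries across resolutions. Here the proof invokes an inequality of Katsevich and Sabatti:[5] if $S_k$ counts the heads in $k$ tosses of a fair coin, then

$$\mathbb E\Big[\sup_{k\ge0}\frac{S_k}{1+k-S_k}\Big]\le 1.93. \tag{1}$$

The only earlier proof of (1) known to us conditions on the first $k_0$ tosses and bounds the continuation with an exponential martingale. It then evaluates numerically a sum of integrals over the $2^{k_0}$ initial segments; see also Li and Maathuis.[6] Related martingale arguments give high-probability bounds.[7] A method based on e-values avoids the constant, but it is a different procedure.[8]

The second is the validity of the knockoffs. Following the treatment of single variants,[9] the sampler is identified by induction with the sequential conditional independent pairs (SCIP) algorithm. The correctness of SCIP is itself proved by induction.[3,10] Several pages of case-by-case algebra then yield fast implementations for the Li-and-Stephens model.[11,12]

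We replace both dependencies with direct arguments. First, we prove (1) by comparison with a continuous problem whose answer is $\pi^2/6$. Second, we write down the joint distribution produced by the sampler, in a form that is visibly symmetric. No result from the knockoff literature is assumed. Beyond basic probability, we use only Ville's inequality:[13] a nonnegative martingale that starts at 1 ever reaches $[c,\infty)$ with probability at most $1/c$.

## II. RESULTS

### A. Hypotheses, knockoffs and filters

The data are independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$ and the law of $Y$ given $X$ is arbitrary. A *resolution* is a fixed partition of $\{1,\dots,p\}$ into blocks $G_1,\dots,G_L$. Block $g$ is *null*, written $g\in\mathcal H_0$, if $Y$ is independent of $X_{G_g}$ given the remaining variables $X_{-G_g}$. The FDR of a selection $\hat S$ is $\mathbb E[|\hat S\cap\mathcal H_0|/\max(1,|\hat S|)]$.

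A vector $\tilde X$ is a *group-knockoff* if it is independent of $Y$ given $X$, and exchanging $X_{G_g}$ with $\tilde X_{G_g}$ preserves the law of $(X,\tilde X)$ for every $g$. Knockoffs are generated independently across individuals. The statistics $W_1,\dots,W_L$ may be any functions of the augmented data with the following property: swapping block $g$ in all individuals negates $W_g$ and leaves the other statistics unchanged.

Let $D(t)=|\{g:W_g\le -t\}|$. Given a level $\alpha$ and a set $C$ of eligible blocks, let $T$ be the smallest $t$ among the nonzero values $|W_g|$ such that

$$1+D(t)\le\alpha\,|\{g\in C:W_g\ge t\}|, \tag{2}$$

with $T=\infty$ if there is none. The selection is $\hat S=\{g\in C:W_g\ge T\}$. Two versions are used.

- The *ordinary filter* takes $\alpha=q$ and makes all blocks eligible.
- The *coordinated filter* (Algorithm 1 of ref. 1) visits nested partitions from coarse to fine, with $\alpha=q/1.93$. After the first resolution, a block is eligible only if its parent was selected.

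In an HMM, a latent Markov chain $Z$ on $K$ states has initial law $Q_1$ and transition matrices $Q_j(l,k)=\mathbb P[Z_j=k\mid Z_{j-1}=l]$. Given $Z$, the variables $X_j$ are independent, with laws $f_j(\cdot\mid Z_j)$ on a finite set $\mathcal X$. The Li-and-Stephens *haplotype model* has $\mathcal X=\{0,1\}$ and

$$Q_j(l,k)=a_{j,k}+b_j\delta_{k,l}. \tag{3}$$

The *genotype model* is the sum of two independent copies of the haplotype model. Its latent state is the unordered pair of their states.

### B. The guarantee

**Theorem.** *Let $X$ follow a known HMM, and let the blocks be contiguous.*

*(a) The sampler of ref. 1, restated below as Algorithm 1, generates exact group-knockoffs. More strongly, the law of $(X,Z,\tilde X,\tilde Z)$ is preserved when any block of $(X,Z)$ is exchanged with the same block of $(\tilde X,\tilde Z)$.*

*(b) It can be run in $\mathcal O(p(K^2+|\mathcal X|))$ operations per individual for a general HMM, in $\mathcal O(pK)$ for the haplotype model, and in $\mathcal O(pK^2)$ for the genotype model.*

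*(c) The ordinary filter has FDR at most $q$ at each resolution.*

*(d) The coordinated filter has FDR at most $q$ at each resolution. This remains true for any data-dependent choice of $C$.*

*Parts (c) and (d) hold for any valid group-knockoffs, whatever the partition and the law of $X$.*

Part (a) gives the exactness asserted in Propositions 2–3 of ref. 1. Part (b) gives the costs derived from its Propositions 4–9, and lowers its general bound from $K^3$ to $K^2$. Part (c) is the guarantee for the default analysis. Part (d) is its Proposition 1, which is printed with the bound $1.93\,q$ although its proof gives $q$. We prove the stronger form.

### C. Comparison with the existing proofs

| Step | Existing argument | Argument here |
|---|---|---|
| The constant 1.93 | Enumeration of paths and numerical integration[5] | Rounding exponential variables (Section S1 A) |
| Exchangeability | Induction for SCIP,[3] and a second induction identifying the sampler with SCIP[1,9] | The product formula (10) |
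| Running times | Six propositions, with separate recursions for each model and task[1] | One routine and a fast vector–matrix product (Section S3) |

TABLE I. The three steps that are simplified.

Several ingredients are not ours. Cheliotis and Papadatos found the exact law of the largest running average of exponential variables, and its mean $\pi^2/6$, through a computation of volumes.[14] We need only one inequality from their result, which we reprove by the classical martingale method of ruin theory. The independence of the integer and fractional parts of an exponential variable is also classical. Our contribution is to combine these facts to prove (1).

The reduction of (d) to (1) comes from refs. 1 and 5, and the symmetry of the null signs from refs. 2–4. For (c) we reproduce the leave-one-out argument of Barber, Candès and Samworth,[15] which we do not simplify further. Checking exchangeability on a joint density has precedents in the individual steps of SCIP[3] and in knockoffs for Bayesian networks.[16] Forward–backward sampling is standard, and was already used to draw the latent chain.[1,9]

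## III. DISCUSSION

The main simplification is that the whole guarantee can now be verified by hand. The argument also explains the size of the constant. Its basic form gives $1+(\pi^2/6-1)/\log2=1.9304\ldots$, and accounting for one tie between running averages brings this below 1.93. We do not determine the optimal constant. As in ref. 1, exactness of the knockoffs presumes that the HMM is the true law of the genotypes.

## S1. METHODS FOR FDR CONTROL

### A. A maximal inequality for fair coins

Let $\lambda=\log2$. Let $\xi_1,\xi_2,\dots$ be independent exponential variables with rate $\lambda$, and set

$$A=\sup_{m\ge1}\frac{\xi_1+\dots+\xi_m}{m}.$$

**Lemma 1.** *We have $\mathbb P[A\le2]\ge1/2$ and $\mathbb E[A]\le\pi^2/(6\lambda)$.*

*Proof.* Fix $\theta\in(0,1)$ and put $x_\theta=-\log(1-\theta)/(\lambda\theta)$. Let $\Pi$ be the Poisson process with interarrival times $\xi_i$. Its increments are stationary and independent, and

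$$\mathbb E\big[(1-\theta)^{\Pi(x_\theta)}\big]=e^{-\lambda\theta x_\theta}=1-\theta.$$

Hence $(1-\theta)^{\Pi(mx_\theta)-m}$, for $m\ge0$, is a nonnegative martingale starting at 1. If $A>x_\theta$, then $\Pi(mx_\theta)\le m-1$ for some $m$, and the martingale is then at least $1/(1-\theta)$. By Ville's inequality, $\mathbb P[A\le x_\theta]\ge\theta$.

The first claim is the case $\theta=1/2$, since $x_{1/2}=2$. For the second, integrate the quantile function of $A$:

$$\mathbb E[A]\le\int_0^1x_\theta\,d\theta=\frac1\lambda\sum_{k\ge1}\frac1{k^2}=\frac{\pi^2}{6\lambda}.\qquad\square$$

In a sequence of independent fair signs, let $R_1$ be the number of plus signs before the first minus. For $i>1$, let $R_i$ be the number between the $(i-1)$-th minus and the $i$-th. These variables are independent, with $\mathbb P[R_i=k]=2^{-k-1}$ for $k\ge0$. Define

$$M=\sup_{m\ge1}\frac{R_1+\dots+R_m}{m}.$$

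An initial segment with $m-1$ minus signs has at most $R_1+\dots+R_m$ plus signs. Every initial segment therefore satisfies

$$\#\text{plus}\le M\,(1+\#\text{minus}). \tag{4}$$

Thus the next result implies (1).

**Proposition 1.** $\mathbb E[M]<1.93$.

*Proof.* For an integer $k\ge0$ and $v\in[0,1)$, the density of $\xi_i$ at $k+v$ factors as $2^{-k-1}\cdot2\lambda2^{-v}$. We may therefore take $R_i=\lfloor\xi_i\rfloor$, so that $M\le A$. The fractional parts $U_i=\xi_i-R_i$ are i.i.d. and independent of $R=(R_i)_{i\ge1}$. They have mean $1/\lambda-1$ and density at most $2\lambda$.

Since $A$ dominates each running average of the $\xi_i$, conditioning on $R$ and then taking the supremum gives

$$\mathbb E[A\mid R]\ge M+\frac1\lambda-1. \tag{5}$$

With Lemma 1, this already yields $\mathbb E[M]<1.9305$. To gain the last decimals, consider the event $B=\{R_1=R_2=M=2\}$, which depends only on $R$. On $B$, the first two averages give

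$$A\ge2+\max\Big(U_1,\frac{U_1+U_2}2\Big)=M+U_1+\frac{(U_2-U_1)^+}2.$$

So (5) improves on $B$ by $\frac12\mathbb E[(U_2-U_1)^+]$. If $\Psi$ is the distribution function of $U_1$, then $\Psi'\le2\lambda$, and

$$\mathbb E[(U_2-U_1)^+]=\int_0^1\Psi(1-\Psi)\,dv\ge\frac1{2\lambda}\int_0^1\Psi(1-\Psi)\Psi'\,dv=\frac1{12\lambda}.$$

The event $B$ says that $R_1=R_2=2$ and that no running average of $R_3,R_4,\dots$ exceeds 2. Hence

$$\mathbb P[B]=\frac{\mathbb P[M\le2]}{64}\ge\frac{\mathbb P[A\le2]}{64}\ge\frac1{128}.$$

The expected improvement in (5) is therefore at least $1/(128\cdot24\lambda)$. Taking expectations and using Lemma 1,

$$\mathbb E[M]\le1+\frac{\pi^2/6-1-1/3072}{\log2}<1+\frac{0.64494-0.00032}{0.69314}<1.93.$$

The last step holds because $0.93\times0.69314=0.6446202>0.64462$. $\square$

### B. Validity of the two filters

**Lemma 2.** *For any group-knockoffs, the law of $W$ is preserved by negating any set of null coordinates. Hence, given $(|W_g|)_{g\le L}$, the nonzero null statistics have independent fair signs.*

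*Proof.* If $g$ is null, the law of $Y$ given $(X,\tilde X)$ depends only on $X_{-G_g}$. Swapping block $g$ fixes $X_{-G_g}$ and preserves the law of $(X,\tilde X)$, so it preserves that of $(X,\tilde X,Y)$. Individuals are independent, so the same holds for the whole sample. The swap negates $W_g$ alone, and such swaps can be composed. $\square$

*Proof of part (d).* Fix a resolution. List the nonzero null statistics by decreasing magnitude, breaking ties by index. Extend their signs to an infinite sequence with independent fair signs. By Lemma 2, the whole sequence is i.i.d. and fair.

For each $t>0$, the null statistics with $|W_g|\ge t$ form an initial segment. By (4), simultaneously for all $t>0$,

$$|\{g\in\mathcal H_0:W_g\ge t\}|\le M\,(1+D(t)). \tag{6}$$

If $T<\infty$, then (6) and (2) at $t=T$ give $|\hat S\cap\mathcal H_0|\le\alpha M|\hat S|$, whatever $C$ is. Otherwise $\hat S$ is empty. Proposition 1 now gives $\mathrm{FDR}\le1.93\,\alpha=q$. $\square$

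The coordinated filter as printed in ref. 1 also permits $t=0$, and (6) remains true there. Each zero statistic adds at most 1 to its left side and $M$ to its right side, and $M\ge1$ almost surely by the law of large numbers.

*Proof of part (c).* Following ref. 15, let $T_g$ be the threshold obtained when $W_g$ is replaced by $|W_g|$. If $W_g>0$, then $T_g=T$. Thus (2) gives, with $0/0=0$,

$$\mathrm{FDR}\le q\sum_{g\in\mathcal H_0}\mathbb E\Big[\frac{\mathbb 1[W_g\ge T_g]}{1+D(T_g)}\Big]=q\,\mathbb E\Big[\sum_{g\in\mathcal H_0}\frac{\mathbb 1[W_g\le-T_g]}{D(T_g)}\Big].$$

The equality follows by negating $W_g$ in the $g$-th term, which preserves both $T_g$ and the law of $W$.

Suppose that $g$ and $h$ both contribute to the last sum, with $T_g\le T_h$. Then $W_g$ and $W_h$ are both at most $-T_g$. Making either one positive therefore produces the same counts in (2) at $t=T_g$, so $T_h\le T_g$. All contributing indices thus share one threshold $t$. There are at most $D(t)$ of them, so the sum is at most 1. $\square$

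## S2. ALGORITHMS FOR GROUP-KNOCKOFFS

### A. The sampler and its joint distribution

Number the blocks from left to right, and write $z^g$ for the restriction of $z$ to $G_g$. To treat the last block like the others, append a fixed state $z_{p+1}$ and let $Q_{p+1}$ send every state to it. A quotient with zero denominator is read as zero.

**Algorithm 1** (Algorithms 2–3 of ref. 1, in different notation)

1. Given $X=x$, draw $z$ from the conditional law of the latent chain. Set $c_1=Q_1$.

2. For $g=1,\dots,L$, write $G_g=\{s,\dots,e\}$. For paths $u=(u_s,\dots,u_e)$ and states $k$, define

$$\mu_g(u)=c_g(u_s)\prod_{j=s+1}^{e}Q_j(u_{j-1},u_j),\qquad \mathcal N_g(k)=\sum_u\mu_g(u)\,Q_{e+1}(u_e,k). \tag{7}$$

   Draw $\tilde z^g=u$ with probability

$$\mu_g(u)\,\frac{Q_{e+1}(u_e,z_{e+1})}{\mathcal N_g(z_{e+1})}, \tag{8}$$

   and then set

$$c_{g+1}(k)=\frac{Q_{e+1}(z_e,k)\,Q_{e+1}(\tilde z_e,k)}{\mathcal N_g(k)}. \tag{9}$$

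3. Draw each $\tilde x_j$ independently from $f_j(\cdot\mid\tilde z_j)$.

Substituting (9) for $c_g$ turns (8) into equation (S3) of ref. 1, so the two samplers coincide.

**Proposition 2.** *Algorithm 1 is almost surely well defined, and $(X,Z,\tilde X,\tilde Z)$ has probability mass function*

$$c_{L+1}(z_{p+1})\,\prod_{g=1}^L\mu_g(z^g)\,\mu_g(\tilde z^g)\,\prod_{j=1}^pf_j(x_j\mid z_j)\,f_j(\tilde x_j\mid\tilde z_j). \tag{10}$$

*This function is invariant under every block swap, so part (a) of the Theorem holds.*

The shortcut for phased data in ref. 1 is an immediate consequence. Draw two haplotypes from their conditional law given $X$, generate a knockoff for each independently, and add the knockoffs. The two haplotype–knockoff pairs are independent and swap-invariant, and addition commutes with swaps.

### B. Efficient implementation

Steps 1 and 2 both draw a weighted path with a prescribed final state. The same routine can therefore perform both.

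**Proposition 3.** *Steps 1 and 2 can be carried out with $2p$ products of a row vector by a transition matrix, and further work per site that is linear in the number of latent states. Each product costs $\mathcal O(K^2)$ for a general HMM, $\mathcal O(K)$ for the haplotype model, and $\mathcal O(K^2)$ for the genotype model.*

Step 3 costs $\mathcal O(p|\mathcal X|)$, so part (b) of the Theorem follows.

## S3. MATHEMATICAL PROOFS

*Proof of Proposition 2.* Almost surely $z$ has positive probability, and in particular $c_1(z_1)>0$. If $c_g(z_s)>0$, the term $u=z^g$ in (7) shows that $\mathcal N_g(z_{e+1})>0$. Then (8) is a probability distribution, and any path it produces gives $c_{g+1}(z_{e+1})>0$. So every draw is well defined.

After step 1, $(X,Z)$ has the joint law of the HMM. The probability of $(x,z,\tilde x,\tilde z)$ is therefore the product of the emission factors in (10), the $L$ probabilities (8), and

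$$\mathbb P[Z=z]=c_1(z_1)\prod_{j=2}^{p+1}Q_j(z_{j-1},z_j).$$

At the right boundary of block $g$, combine the transition of $z$ with the fraction in (8). By (9),

$$Q_{e+1}(z_e,z_{e+1})\cdot\frac{Q_{e+1}(\tilde z_e,z_{e+1})}{\mathcal N_g(z_{e+1})}=c_{g+1}(z_{e+1}).$$

These factors, together with $c_1(z_1)$ and the transitions of $z$ inside the blocks, form $c_{L+1}(z_{p+1})\prod_g\mu_g(z^g)$. What remains of (8) is $\prod_g\mu_g(\tilde z^g)$. This proves (10).

In the recursion (7) and (9), the sequences $z$ and $\tilde z$ enter only through the symmetric numerator of (9). A block swap therefore changes none of the functions $c_g$ and $\mu_g$, and merely permutes the factors of (10). Finally, the algorithm uses only $X$ and independent randomness, so $\tilde X$ is independent of $Y$ given $X$. $\square$

*Proof of Proposition 3.* Fix nonnegative weights $c,\phi_s,\dots,\phi_e$ on the states, and a final state $u_{e+1}$. Compute the row vectors

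$$F_s=c,\qquad F_{j+1}=(F_j\phi_j)\,Q_{j+1}\quad(s\le j\le e),$$

where $F_j\phi_j$ is the entrywise product. Provided $F_{e+1}(u_{e+1})>0$, draw $u_e,u_{e-1},\dots,u_s$ in turn, choosing $u_j$ with probability

$$\frac{F_j(u_j)\,\phi_j(u_j)\,Q_{j+1}(u_j,u_{j+1})}{F_{j+1}(u_{j+1})}.$$

The product of these probabilities telescopes to

$$\frac{c(u_s)}{F_{e+1}(u_{e+1})}\prod_{j=s}^e\phi_j(u_j)\,Q_{j+1}(u_j,u_{j+1}).$$

On the whole sequence, with $c=Q_1$, $\phi_j=f_j(x_j\mid\cdot)$ and $u_{p+1}=z_{p+1}$, this performs step 1. On block $g$, with $c=c_g$, $\phi_j=1$ and $u_{e+1}=z_{e+1}$, it samples from (8) and also returns $\mathcal N_g=F_{e+1}$. Each site is thus used in two vector–matrix products. All other work, including (9), is linear in the number of states.

A general product costs $\mathcal O(K^2)$. For haplotypes, (3) gives

$$(FQ_j)(k)=b_jF(k)+a_{j,k}\sum_lF(l), \tag{11}$$

which costs $\mathcal O(K)$ for all $k$ together.

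For genotypes, the two members of the pair move independently according to the haplotype matrix $Q_j$. In particular, each transition probability is computed in constant time. Store the weight $F(\{l,l'\})$, for $l\le l'$, in entry $(l,l')$ of an upper triangular $K\times K$ matrix $\Phi$. After one transition, the weights on ordered pairs are $Q_j^{\mathsf T}\Phi Q_j$. This matrix is obtained by applying (11) to $K$ rows and then to $K$ columns. Adding its entries $(k,k')$ and $(k',k)$ for $k\ne k'$, and keeping its diagonal, gives the new weights on unordered pairs. The cost is $\mathcal O(K^2)$. $\square$

This completes the proof of the Theorem.

*Remark.* The closed forms in Propositions 4–9 of ref. 1 are not needed above, but they are quickly recovered. Its Proposition 8 is (11). A transition of the form (3) either keeps the state or redraws it independently of the past, and so does any product of such transitions. Hence $V_j=Q_{j+1}\cdots Q_{e+1}$ has entries $\gamma_{j,k}+\beta_j\delta_{k,l}$, where

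$$\beta_j=b_{j+1}\beta_{j+1},\qquad\gamma_j=\gamma_{j+1}+\beta_{j+1}a_{j+1},\qquad(\beta_{e+1},\gamma_{e+1})=(1,0).$$

The identity $\mathcal N_g=c_gV_s$ is its Proposition 4. Summing (8) over the coordinates after $j$ leaves the factor $V_j(u_j,z_{e+1})$, which gives its Proposition 5.

If both members of a pair move independently by a matrix with entries $\gamma_k+\beta\delta_{k,l}$, the weight at $\{k,k'\}$ becomes

$$\beta^2F(\{k,k'\})+\frac{\beta(\gamma_kd_{k'}+\gamma_{k'}d_k)+2\gamma_k\gamma_{k'}\sum F}{1+\delta_{k,k'}},\qquad d_k=F(\{k,k\})+\sum_lF(\{k,l\}).$$

The terms correspond to redrawing neither member, one member, or both. Applied to $V_s$ with $F=c_g$, to $V_j$ with $F$ a point mass, and to $Q_{j+1}$ with the forward weights, this gives its Propositions 6, 7 and 9, respectively.

---

[1] Sesia, M., Katsevich, E., Bates, S., Candès, E. & Sabatti, C. Multi-resolution localization of causal variants across the genome. *Nat. Commun.* **11**, 1093 (2020). Numbering refers to the supplement of the preprint version.

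[2] Barber, R. F. & Candès, E. J. Controlling the false discovery rate via knockoffs. *Ann. Stat.* **43**, 2055–2085 (2015).

[3] Candès, E. J., Fan, Y., Janson, L. & Lv, J. Panning for gold: model-X knockoffs for high-dimensional controlled variable selection. *J. R. Stat. Soc. B* **80**, 551–577 (2018).

[4] Dai, R. & Barber, R. F. The knockoff filter for FDR control in group-sparse and multitask regression. *Proc. Mach. Learn. Res.* **48**, 1851–1859 (2016).

[5] Katsevich, E. & Sabatti, C. Multilayer knockoff filter: controlled variable selection at multiple resolutions. *Ann. Appl. Stat.* **13**, 1–33 (2019).

[6] Li, J. & Maathuis, M. H. GGM knockoff filter: false discovery rate control for Gaussian graphical models. *J. R. Stat. Soc. B* **83**, 534–558 (2021).

[7] Katsevich, E. & Ramdas, A. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Stat.* **48**, 3465–3487 (2020).

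[8] Gablenz, P. & Sabatti, C. Catch me if you can: signal localization with knockoff e-values. arXiv:2306.09976 (2023).

[9] Sesia, M., Sabatti, C. & Candès, E. J. Gene hunting with hidden Markov model knockoffs. *Biometrika* **106**, 1–18 (2019).

[10] Bates, S., Candès, E., Janson, L. & Wang, W. Metropolized knockoff sampling. *J. Am. Stat. Assoc.* **116**, 1413–1427 (2021).

[11] Li, N. & Stephens, M. Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data. *Genetics* **165**, 2213–2233 (2003).

[12] Scheet, P. & Stephens, M. A fast and flexible statistical model for large-scale population genotype data: applications to inferring missing genotypes and haplotypic phase. *Am. J. Hum. Genet.* **78**, 629–644 (2006).

[13] Ville, J. *Étude critique de la notion de collectif* (Gauthier-Villars, 1939).

[14] Cheliotis, D. & Papadatos, N. On sequential maxima of exponential sample means, with an application to ruin probability. arXiv:1906.09377 (2019).

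[15] Barber, R. F., Candès, E. J. & Samworth, R. J. Robust inference with knockoffs. *Ann. Stat.* **48**, 1409–1431 (2020).

[16] Gimenez, J. R., Ghorbani, A. & Zou, J. Knockoffs for the mass: new feature importance statistics with false discovery guarantees. arXiv:1807.06214 (2018).
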